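# THE FREQUENCY OF GOOD-BEHAVIOR OF THE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A$ be symmetric and positive definite of order $n$, and let $b\ne0$. Cauchy's gradient method (GM) approximates $\hat x:=A^{-1}b$ by repeatedly minimizing $F(x):=(\hat x-x,A(\hat x-x))$ along the residual. From an initial point $x_0$ it computes

$$r_i:=b-Ax_i,\qquad x_{i+1}:=x_i+\frac{(r_i,r_i)}{(r_i,Ar_i)}\,r_i. \tag{1}$$

In floating point arithmetic with precision $\varepsilon$ one judges $x_i$ by its *backward error* $\beta_i:=\|b-Ax_i\|/(\|A\|\|x_i\|)$.

Two notions of good-behavior occur in the literature. Woźniakowski [7] requires $\limsup\beta_i$ to be of order $\varepsilon$. For the GM his analysis [8] gives only the order $\varepsilon\varkappa$, where $\varkappa$ is the condition number of $A$. Bollen [2], [3] requires *at least one* $\beta_i$ of order $\varepsilon$, and he proves that the GM has this property if $\varepsilon\varkappa$ is small. His theorem can be applied again from any iterate, so it gives infinitely many such $\beta_i$.

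We ask how frequent the good iterates are. In the following summary $\varepsilon\varkappa$ is assumed to be small, and factors depending only on $n$ are suppressed.

All late iterates have backward error at most of order $\varepsilon\varkappa^{1/2}$. This follows easily from Bollen's method. We give a system of order 3 for which IEEE arithmetic attains this order at every second step. Hence the GM is not well-behaved in the sense of Woźniakowski.

Our main result concerns the levels in between. In the round-off model of [2], and for $T$ above a fixed constant, the worst-case long-run fraction of iterates with $\beta_i\le T\varepsilon$ has the exact order

$$\min\left\{1,\ \frac{T^2}{\varkappa}+\frac{T^6}{\varkappa^2}\right\}. \tag{2}$$

So a third level lies between those of the best and the worst iterates. *A fixed positive fraction of the iterates always has backward error at most of order $\varepsilon\varkappa^{1/3}$, and no level of smaller order has this property.* The exponent $1/3$ is also sharp for actual rounding to nearest, if the mantissa is long enough.

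Finally, we show that the loss is caused by the step length in (1). With the minimal residual step length, $\limsup\beta_i$ is of order $\varepsilon$.

We know of no earlier result on the frequency of good iterates. Greenbaum [4] and Sinha [6] treat recursively updated residuals. The paper [6] contains a floating point cycle of that variant of the GM, but at $\varepsilon\varkappa=8$, outside our range. Our main tool comes from the theory of the exact GM begun by Akaike [1]: the convergence ratio never improves from one step to the next (see [5], Section 2.4). We apply this fact to a suitably shifted matrix and estimate how long it survives round-off.

Section 2 contains the algebraic facts. The lower bound (2) is proved in Subsections 3.1–3.3. Subsection 3.4 contains the examples, and Subsection 3.5 treats the minimal residual step. Section 4 has some final remarks.

Unmarked norms are Euclidean or spectral, and $\|r\|_B:=(r,Br)^{1/2}$. The letters $c,C$ denote positive absolute constants, not always the same.

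## 2. The exact gradient method

In this section $\|A\|=1$. For $r\neq0$ put

$$a(r):=\frac{\|r\|^2}{\|r\|_A^2},\qquad d(r):=a(r)\|r\|^2=\frac{\|r\|^4}{\|r\|_A^2},\qquad S(r):=r-a(r)Ar. \tag{3}$$

These are the step length, the decrement of $F$ and the new residual. Note that $1\le a(r)\le\varkappa$.

For a shift $\mu\ge0$ let $B:=A+\mu I$, and define $N(r)$ and $\phi(r)\in[0,\pi/2)$ by

$$N(r):=\|r\|_{B^{-1}},\qquad \cos\phi(r):=\frac{\|r\|^2}{\|r\|_B\,N(r)}. \tag{4}$$

For $\mu=0$ this cosine is the quantity $\gamma_i$ of [2]. We have

$$N(r)^2\cos^2\phi(r)=\frac{d(r)}{1+\mu a(r)},\qquad \sqrt\mu\,N(r)\le\|r\|. \tag{5}$$

THEOREM 1. *Let $q:=S(r)$. Then*

$$N(q)=(1+\mu a(r))\,N(r)\sin\phi(r). \tag{6}$$

*If $q\ne0$, then*

$$\phi(q)\ge\phi(r), \tag{7}$$

$$\sin^2\phi(r)\ge\frac{d(q)}{d(r)(1+\mu a(r))(1+\mu a(q))}. \tag{8}$$

*In particular, taking $\mu=0$, we have $d(q)\le d(r)$.*

*Proof.* Let $S_B$ be the map $S$ formed with $B$ in place of $A$. Substitution shows that $r':=S_B(r)=q/(1+\mu a(r))$. In the inner product defined by $B^{-1}$, the angle between $r$ and $Br$ is $\phi(r)$, and $r'$ is the component of $r$ orthogonal to $Br$. This gives (6).

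Let $r'':=S_B(r')$. Since $(r,r')=0$, we have $(r,B^{-1}r'')=(r,B^{-1}r')=N(r')^2$. The Schwarz inequality gives $N(r')/N(r)\le N(r'')/N(r')$, which is (7).

By (6) and (7),
$$N(q)\cos\phi(q)\le(1+\mu a(r))\sin\phi(r)\cdot N(r)\cos\phi(r).$$
Squaring and using (5) we obtain (8). ■

We also need the sensitivity of $d$ and $\phi$ to a perturbation of unit size.

LEMMA 1. *Let $\|q-r\|\le1$ and $\|r\|_A\ge1/\omega$, where $0<\omega\le1/10$. Then $d(r)\le e^{7\omega}d(q)$. If also $\sqrt\mu N(r)\ge1/\omega$, then*
$$1+\tan\phi(q)\le(1+5\omega)(1+\tan\phi(r)).$$

*Proof.* The vector $u:=q-r$ satisfies $\|u\|\le\omega\|r\|$ and $\|u\|_A\le\omega\|r\|_A$. Hence $d(q)\ge d(r)(1-\omega)^4(1+\omega)^{-2}\ge e^{-7\omega}d(r)$.

It also follows that $\|u\|_B\le\omega\|r\|_B$, and the additional hypothesis gives $N(u)\le\omega N(r)$. In terms of the exterior product, $\tan\phi(r)=\|B^{1/2}r\wedge B^{-1/2}r\|/\|r\|^2$. By bilinearity and $1/\cos\phi\le1+\tan\phi$,
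$$(1-\omega)^2\tan\phi(q)\le\tan\phi(r)+(2\omega+\omega^2)(1+\tan\phi(r)).$$
It remains to note that $(1+\omega)^2(1-\omega)^{-2}\le1+5\omega$. ■

## 3. The perturbed gradient method

### 3.1. Model and conventions

*Rounding errors.* We use the model of [2]. A *perturbed GM sequence* is any sequence obtained from (1) when each division has relative error at most $\varepsilon$ and

$$\begin{aligned}
&\mathrm{fl}(x\pm y)=(I+E_1)(x\pm y),\quad \mathrm{fl}(ax)=(I+E_2)ax, &&\|E_1\|,\|E_2\|\le\varepsilon,\\
&\mathrm{fl}(Ax)=(A+E_3)x,&&\|E_3\|\le\varepsilon C_1\|A\|,\\
&\mathrm{fl}((x,y))=((I+E_4)x,y),&&\|E_4\|\le\varepsilon C_2.
\end{aligned} \tag{9}$$

Here $C_1,C_2\ge1$, and the error matrices may change from one operation to the next. Underflow and overflow are ignored.

From now on $r_i$ is the computed residual and $\hat r_i:=b-Ax_i$ is the true one. If $r_i=0$, the sequence is continued as a constant one. In that case $\beta_j\le\varepsilon C_1$ for all $j\ge i$, so we disregard it in the proofs.

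*Restriction.* For a sufficiently small absolute constant $c_0$ we assume

$$\varepsilon(C_1+C_2)\varkappa\le c_0. \tag{10}$$

In the manner of [2], the symbol $o$ denotes a quantity bounded in modulus by an absolute constant times the left-hand side of (10).

*Normalization.* The relations (9) are homogeneous, and $\beta_i$ is invariant under scaling. Except in Subsection 3.4 we therefore take

$$\|A\|=1,\qquad \varepsilon C_1\|\hat x\|=1/10. \tag{11}$$

An index $i$ with $\|r_i\|<1$ is then called a *return* (to the round-off level).

DEFINITION 1. The *lower* and *upper frequencies* $\underline\Phi(T)$ and $\overline\Phi(T)$ of a sequence are the lower and upper limits, as $m\to\infty$, of
$$\frac1m\,\#\{i<m:\ \beta_i\le T\varepsilon C_1\}.\quad ■$$

### 3.2. The basic theorems

The first theorem is a variant of the one-step analysis in [2]. We write $a_i:=a(r_i)$, $d_i:=a_i\|r_i\|^2$ and $F_i:=F(x_i)$.

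THEOREM 2. *Under (10) and (11), every perturbed GM sequence satisfies*

$$F_{i+1}\le F_i-\tfrac14a_i(2\|r_i\|^2-1). \tag{12}$$

*There are infinitely many returns. From the first return onwards,*

$$F_i\le2\varkappa,\qquad \|r_i-\hat r_i\|\le\tfrac15,\qquad \beta_i=10\varepsilon C_1\|\hat r_i\|(1+o), \tag{13}$$

$$\|r_{i+1}-S(r_i)\|\le1\quad\text{whenever }\|r_i\|_A\ge1. \tag{14}$$

*Proof.* By (9) we have $r_i=\hat r_i+\delta_i$ and $x_{i+1}=x_i+(1+\theta_i)a_ir_i+\xi_i$, where

$$\begin{gathered}
\|\delta_i\|\le\varepsilon C_1\|x_i\|+2\varepsilon\|r_i\|,\qquad \|\xi_i\|\le\varepsilon\|x_i\|+3\varepsilon a_i\|r_i\|,\\
|\theta_i|\le3\varepsilon(C_1+C_2)a_i=o.
\end{gathered} \tag{15}$$

The last bound holds because the numerator and denominator of the step length have relative errors at most $\varepsilon C_2$ and $\varepsilon(C_1+C_2)a_i(1+o)$.

Since $\|x_i\|\le\|\hat x\|+\varkappa(\|r_i\|+\|\delta_i\|)$, both $\|\delta_i\|$ and $\|\xi_i\|$ are at most $\sigma:=\frac1{10}(1+o)+o\|r_i\|$. With $u:=x_{i+1}-x_i$ and $a_i\ge1$ we find

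$$F_{i+1}-F_i=-2(r_i-\delta_i,u)+\|u\|_A^2\le a_i\{-(1+o)\|r_i\|^2+(6+o)\sigma\|r_i\|+3\sigma^2\}. \tag{16}$$

As $-R^2+0.6R+0.03\le-0.51R^2+0.22$ for all real $R$, this proves (12).

If $i$ is not a return, then $F$ decreases by at least $d_i/4\ge1/4$. Hence there are infinitely many returns. At a return $\|\hat r_i\|\le1.2$, so $F_i\le1.44\varkappa$ and $F_{i+1}\le2\varkappa$.

From the first return onwards we therefore have $F_i\le2\varkappa$, and both $d_i$ and $a_i\|r_i\|$ are at most $8\varkappa$. It follows that $\|x_i-\hat x\|\le\sqrt2\varkappa=o\|\hat x\|$. By (15), $\|\delta_i\|$ and $\|\xi_i\|$ are then at most $\frac1{10}+o$. This proves (13).

Finally,
$$r_{i+1}-S(r_i)=\delta_{i+1}-\delta_i-A\xi_i-\theta_ia_iAr_i .$$
The last term has norm at most $3\varepsilon(C_1+C_2)a_i^2\|r_i\|_A=3\varepsilon(C_1+C_2)d_i/\|r_i\|_A$. This is $o$ if $\|r_i\|_A\ge1$, and (14) follows. ■

Theorem 2 alone gives the term $T^2/\varkappa$ in (2). The other term rests on the next theorem, which says that a long run of large residuals cannot end abruptly in a return.

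THEOREM 3. *There are absolute constants $c_1,c_2>0$ with the following property. Let $\|A\|=1$, $T\ge1$ and $D>0$, and let $r_1,\dots,r_m$ be vectors such that*

(i) *$\|r_j\|\ge1$ for $j<m$, and $\|r_m\|<1$;*

(ii) *$\sum_{j<m}d(r_j)\le D$;*

(iii) *$\|r_{j+1}-S(r_j)\|\le1$ whenever $j<m$ and $\|r_j\|_A\ge1$.*

*If $m\le c_2T^4/D$, then at least $c_1m$ of these vectors have norm at most $T$.*

*Proof.* Take $c_1:=e^{-24}/12$ and put $\zeta:=\sqrt{mD}/T^2\le\sqrt{c_2}$. Several inequalities below require $\zeta$ to be smaller than an absolute constant, and these requirements determine $c_2$.

Call $j$ *low* if $\|r_j\|\le T$, and *high* otherwise. It suffices to find $j\le m$ such that $\{1,\dots,j\}$ contains at least $c_1j$ low indices, because the argument can then be repeated for $r_{j+1},\dots,r_m$.

Suppose there is no such $j$. Then every low index, including $m$, exceeds $1/c_1$. Write
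$$d_j:=d(r_j),\qquad q_j:=S(r_j),\qquad z_j:=j\sqrt{d_{j-1}}/T^2.$$
The index 1 is high, so $T^2\le d_1\le D$. Consequently $T\ge1/\zeta$ and $\|r_1\|_A=\|r_1\|^2/\sqrt{d_1}\ge1/\zeta$.

We prove by induction that

$$\|q_{l-1}\|\ge T(4z_l)^{1/4}\qquad(l=2,\dots,m). \tag{17}$$

*Consequences of (17).* If (17) holds up to $l$, then, with $h_j:=\log(d_j/d(q_j))\ge0$,

$$1/\|r_j\|_A\le\sqrt{z_j}/j\qquad(2\le j\le l), \tag{18}$$

$$d_j\le2d_i\exp(-h_i-\dots-h_{j-1})\qquad(1\le i\le j\le l), \tag{19}$$

$$z_j\le2\zeta\sqrt{j/m}\qquad(2\le j\le\min\{l+1,m\}). \tag{20}$$

These relations are clear for $l=1$. Assume them for $l-1$. By (17) and Theorem 1,
$$\|q_{l-1}\|_A\ge\|q_{l-1}\|^2/\sqrt{d_{l-1}}\ge2l/\sqrt{z_l}.$$
Since $\|r_{l-1}\|_A\ge1$, condition (iii) now gives (18). Next,
$$\sum_{j=2}^l1/\|r_j\|_A\le\sqrt{2\zeta}\,m^{-1/4}\sum_{j\le m}j^{-3/4}\le4\sqrt{2\zeta},$$
so Lemma 1 gives (19). If $l<m$, then (19) and (ii) give $ld_l\le2D$, and hence (20).

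For $l=m$, inequality (18) contradicts (i). Thus only the induction step for (17) remains.

Assume (17) for all indices below $l$. Then (18)–(20) hold with $l-1$ in place of $l$, and $\|r_{j+1}-q_j\|\le1$ for all $j<l$. If $l$ is high, (17) follows from $\|q_{l-1}\|\ge T-1$ and $z_l\le2\zeta$. So let $l$ be low, whence $l>1/c_1$.

*Choice of a slow step.* Let $K$ be the set of $k$ with $l/2\le k\le l-3$ for which $k$, $k+1$ and $k+2$ are high. The low indices exclude fewer than $3c_1l$ values of $k$. Therefore
$$\sum_{k\in K}\frac1{l-k}\ge\log\frac{l/2}{3+3c_1l}\ge24 .$$
Put $L:=\sum_{k\in K}h_k$ and choose $k\in K$ with $(l-k)h_k\le L/24$. Choose $i\in\{k,k+1\}$ with $h_i=\min\{h_k,h_{k+1}\}$.

With $k_0:=\lceil l/2\rceil$ we have $d_{k_0}\le4D/l$ by (19) and (ii). Hence, again by (19),

$$l\sqrt{d_j}/T^2\le3\zeta\exp\big(-\tfrac12(h_{k_0}+\dots+h_{j-1})\big)\qquad(k_0\le j<l). \tag{21}$$

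We apply this with $j=l-1$, and with $j=1+\max K$, where $d_j\ge T^2$. This gives

$$z_l\le3\zeta e^{-L/2},\qquad l/T\le3\zeta e^{-L/2}. \tag{22}$$

Moreover,

$$1/\|r_j\|_A\le\omega:=4\sqrt\zeta\,e^{-h_i/2}/l\qquad(i<j<l). \tag{23}$$

Indeed, if $j\le k+2$, then $j$ is high, so $1/\|r_j\|_A\le\sqrt{d_j}/T^2$ and (21) applies. If $j\ge k+3$, then (21) gives $z_j\le3\zeta e^{-h_i}$ and (18) applies.

*Choice of the shift.* Put
$$w:=l-i\ge2,\qquad h:=h_i+3/w,\qquad H:=wh\le3+L/24,\qquad \mu:=T^2/(wd_i).$$
We use $N$ and $\phi$ with this $\mu$. Since $i$ and $i+1$ are high and $d(q_i)\le d_i$, we have $\mu a(r_i)\le1/w$ and $\mu a(q_i)\le2/w$. By (8), $\sin^2\phi(r_i)\ge e^{-h}$. With (5) this yields

$$\tan\phi(r_i)\ge\tau:=(e^h-1)^{-1/2}\ge\tfrac13e^{-h_i/2},\qquad \mu N(r_i)^2\ge\frac{T^2}{2H}\ge T^2e^{-2H}. \tag{24}$$

Let $V:=\frac12Te^{-3H}$. By (22),
$$V\omega\ge\tfrac23\zeta^{-1/2}e^{L/2-4H}\ge\tfrac23\zeta^{-1/2}e^{-12}.$$
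For small $\zeta$ we thus have $V\ge1/\omega\ge l$, and also $5l\omega\le\frac14\min\{1,\tau\}$.

*Propagation.* We claim that for $i\le j<l$

$$1+\tan\phi(r_j)\ge\frac{1+\tau}{(1+5\omega)^{j-i}},\qquad \sqrt\mu\,N(r_j)\ge Te^{-H-2h(j-i)}-(j-i). \tag{25}$$

For $j=i$ this is (24). Suppose it holds for $j$. Then $\tan\phi(r_j)\ge\tau-5l\omega(1+\tau)\ge\tau/2$, so that
$$1/\sin^2\phi(r_j)\le1+4(e^h-1)\le e^{4h}.$$
By (6), $N(q_j)\ge e^{-2h}N(r_j)$.

If $j+1<l$, the second inequality of (25) for $j+1$ follows from $\sqrt\mu N(r_{j+1}-q_j)\le1$. Its right-hand side is at least $2V-l\ge1/\omega$. So Lemma 1, with (23) and (7), gives the first inequality for $j+1$. This proves (25).

For $j=l-1$, the bound for $N(q_j)$ and (5) give
$$\|q_{l-1}\|\ge2V-l\ge V\ge\tfrac12e^{-9}\,Te^{-L/8}.$$
By (22), $T(4z_l)^{1/4}\le(12\zeta)^{1/4}Te^{-L/8}$. Hence (17) holds for small $\zeta$. ■

### 3.3. The frequency of good iterates

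THEOREM 4. *Under (10), every perturbed GM sequence, from any initial point, satisfies*
$$\limsup\beta_i\le15\,\varepsilon C_1\varkappa^{1/2}$$
*and, for all $T\ge13$,*
$$\underline\Phi(T)\ge c\,\min\left\{1,\ \frac{T^2}{\varkappa}+\frac{T^6}{\varkappa^2}\right\}.$$

*Proof.* The first assertion follows from (13) and $\|\hat r_i\|^2\le F_i$.

Put $T_0:=T/13$. By (13), from the first return onwards $\|r_i\|\le T_0$ implies $\beta_i\le T\varepsilon C_1$.

Let $i$ and $i+m$ be consecutive returns, and let $g$ be the number of vectors among $r_{i+1},\dots,r_{i+m}$ with norm at most $T_0$. By Theorem 2 these $m$ vectors satisfy (i)–(iii) with $D=8\varkappa$, and so does each final segment of them.

By (i) and (ii) we have $g\ge1$, $m\le8\varkappa+1$ and $m-g\le8\varkappa/T_0^2$. By Theorem 3,
$$g\ge c_1\min\{m,\lfloor c_2T_0^4/(8\varkappa)\rfloor\}.$$
So either $g\ge c_1m$ or $g\ge c(1+T^4/\varkappa)$. In both cases $g/m$ is at least a constant times (2). Since $m$ is bounded, the same is true of $\underline\Phi(T)$. ■

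### 3.4. Sharpness

In this subsection *the machine* has a binary mantissa of $t$ digits, so that $\varepsilon=2^{-t}$. It rounds each operation separately to the nearest machine number, with ties to even. For the matrices below, (9) holds with $C_1=3$ and $C_2=7$, and we fix these values.

The machine numbers in $[2^{t-1},2^t]$ are the integers. Let $\lambda$ be a power of 2 with $2^{11-t}\le\lambda\le2^{-9}$, and put
$$X:=3\cdot2^{t-2}+\frac1{2\lambda},\qquad J(\rho,\rho'):=\begin{pmatrix}1-\rho&\rho'-1\\ \rho'-1&1-\rho\end{pmatrix}.$$
This matrix has the eigenvalue $\rho'-\rho$ on $(1,1)$ and the eigenvalue $2-\rho-\rho'$ on $(1,-1)$.

If $\rho$ is an odd multiple of $\lambda$, then $\rho X$ is half an odd integer. For an integer $y$ with $\rho y\notin\mathbb Z$ we therefore have

$$\mathrm{fl}\big((1-\rho)(X+y)\big)=X+y-\rho X-\lfloor\rho y\rfloor-\tfrac12, \tag{26}$$

as long as the product lies in $[2^{t-1},2^t]$. For $y=0$ a tie occurs.

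Both examples contain the following block, whose computed residual never vanishes.

LEMMA 2. *Let the system have the diagonal block $J(0,\lambda)$ with right-hand side $(\lambda X,\lambda X)$. Let the corresponding part of the iterate be $(X+v,X+v)$, with $v$ an integer and $|\lambda v|\le3/4$. Then that part of the computed residual is $\pm(\frac12,\frac12)$. If the computed step length lies in $(0,1.1/\lambda]$, the next iterate has the same form.*

*Proof.* By (26) both residual components equal $-\frac12\operatorname{sgn}v$ if $v\neq0$. If $v=0$ they have a common value $\pm\frac12$. The new $|v|$ is thus at most $\max\{|v|,\ 0.55/\lambda+\frac12\}$. ■

THEOREM 5. *Let $s\ge4$ be an integer and $t\ge2s+12$. There are a machine system of order 3 with $\varkappa=2^{2s+2}-1$ and a machine vector $x_0$ such that the machine computes $\beta_i\ge\varepsilon\varkappa^{1/2}/11$ for all odd $i$.*

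*Proof.* Take $\lambda:=2^{-2s-1}$, $b_3:=3\cdot2^{t-2-s}$ and
$$A:=J(0,\lambda)\oplus(1),\qquad b:=(\lambda X,\lambda X,b_3),\qquad x_0:=(X,X,b_3-2^{-s}).$$
The machine numbers near $b_3$ are $b_3-k2^{-s}$ with integer $k$. If this is the third component of the iterate, Lemma 2 gives $r=(\pm\frac12,\pm\frac12,k2^{-s})$, and $Ar$ is computed exactly.

With $U:=2^{2s-1}$ the step length is $(U+k^2)/(\frac14+k^2)\le1/\lambda$, and the increment is computed with relative error at most $9\varepsilon$. In the two cases that occur, the next $k$ is therefore obtained by rounding a number within $0.002$ of
$$-k\,(U-\tfrac14)/(k^2+\tfrac14)$$
to the nearest integer.

Thus $k=1$ is followed by $k=-Z$, where $|Z-0.8U|\le0.71$. For $k=-Z$ the displayed number lies in $[1.2,1.3]$, so $k=1$ follows again. At odd steps $\|\hat r_i\|\ge Z2^{-s}\ge0.198\varkappa^{1/2}$, while $\|A\|\|x_i\|\le2.14/\varepsilon$. ■

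In IEEE double precision one may take $s=20$. Then $\varepsilon\varkappa<2^{-11}$, and every second iterate has backward error above $10^5\varepsilon$.

THEOREM 6. *Let $\varkappa+1$ be a power of 2, and let $1\le T\le c\varkappa^{1/3}$ and $\varepsilon\varkappa^3\le c$. There are a machine system of order 6 with condition number $\varkappa$ and a machine vector $x_0$ such that*

(a) *the sequence computed by the machine has $\overline\Phi(T)\le C(1/T+T^3/\varkappa)$;*

(b) *some perturbed GM sequence has $\overline\Phi(T)\le C(T^2/\varkappa+T^6/\varkappa^2)$.*

In the construction, the block of Lemma 2 provokes a long step, which starts a zigzag between two other eigenvectors. Rounding wears down one component of this zigzag. The other is then removed in at most two steps, and the process starts again.

*Proof.* Let $\eta$ be a sufficiently small fixed power of 2. The constants in the $O$-symbols do not depend on $\eta$. Put $\lambda:=2/(\varkappa+1)$, let $P$ be the least power of 2 exceeding $\max\{3000T,\eta^{-2}\}$, and put
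$$\nu:=\lambda P^2,\qquad \alpha:=1/P,\qquad \alpha':=\eta\lambda P,\qquad \Lambda:=2-6\lambda.$$
For small $c$ we have $1/P\le\eta^2$, $\nu P\le\eta^2$ and $\varepsilon\le\eta\lambda^3$. Take $x_0:=(X,\dots,X)$ and
$$A:=J(0,\lambda)\oplus J(\lambda,\lambda+\nu)\oplus J(\lambda,5\lambda),$$
$$b:=(\lambda X,\ \lambda X,\ \nu X+\alpha,\ \nu X+\alpha,\ 4\lambda X+\alpha',\ 4\lambda X-\alpha').$$
These are machine data, because $\alpha/\nu$ and $\alpha'/(4\lambda)$ are integers. The extreme eigenvalues of $A$ are $\lambda$ and $2-\lambda$.

*The reduced iteration.* Consider an iterate $(X+v,X+v,X+y,X+y,X+z,X-z)$ with integers $v,y,z$, and put $Y:=(\lambda+\nu)y$. Assume that $|\lambda v|\le3/4$, $-1<Y\le P$ and $|5\lambda z|<1$. Lemma 2 and the estimates below show that these conditions persist.

In this range $Y$ is an integer only if $y=0$. By (26) the computed residual is $(\pm\frac12,\pm\frac12,-p,-p,-q,q)$, with exact step length $a$, where

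$$p=\max\{0,\lfloor Y\rfloor\}-\alpha,\qquad q=2z-\operatorname{sgn}z-\alpha',\qquad a=\frac{\frac14+p^2+q^2}{\frac14\lambda+\nu p^2+\Lambda q^2}. \tag{27}$$

This also holds for $y=0$ or $z=0$. There the two tied products differ by the even integer $\nu X$ or $4\lambda X$, so they are rounded in the same direction.

The next iterate has the same form, since rounding commutes with reflection about the integer $X$. All increments below are $O(1/\lambda)$ and are computed with relative error $O(\varepsilon/\lambda)$. Hence

$$y'=y-ap+e,\qquad z'=z-aq+e',\qquad |e|,|e'|\le\tfrac12+\lambda. \tag{28}$$

Also, $Y$ does not increase in a step with $p>0$, and $p<0$ occurs only for $Y<1$.

*The long step.* Call the iterate *at rest* if $|Y|<1$ and $z=0$, as is the case for $x_0$. Then $p=-\alpha$, $q=-\alpha'$ and $a=(1+O(\eta))/(5\lambda)$. The next iterate has

$$Y=\tfrac15P(1+O(\eta)),\qquad q=\tfrac25\eta P(1+O(\eta)). \tag{29}$$

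*A double step of the zigzag.* Suppose that

$$z\ge1,\qquad q\le3\eta Y,\qquad Y\le P. \tag{30}$$

Then $Y-2\le p\le Y$, and both $q/p$ and $1/p$ are $O(\eta)$. Put
$$f:=\frac{\Lambda q^2}{\frac14\lambda+\nu p^2+\Lambda q^2},\qquad Z:=\frac{fp^2}{q}.$$
We have $q/Z=O(\eta^2)$ and $Z=O(p/\sqrt\nu)=O(\lambda^{-1/2})$. From (27),
$$1-\nu a=f+O(\nu+p^{-2}),\qquad(\Lambda a-1)q=Z\big(1+O(\nu+p^{-2})\big).$$
So the first step gives $z'<0$ and
$$Y'=Y-(1-f)p+O(\eta),\qquad p'=fp+O(1),\qquad q'=-Z\big(1+O(\nu+p^{-2}+Z^{-1})\big).$$

Since $p'/q'=O(\eta)$, the second step length satisfies $\Lambda a'-1=(\frac14+p'^2)\,q'^{-2}(1+O(\nu))$. In particular $a'=O(1)$, so $Y''=Y'+O(\nu P)$. Using $fp/Z=q/p$ we find
$$0\le G:=(2a'-1)|q'|=fq+O(\eta).$$
By (27) and (28), $2z''=G-1+\alpha'+2e'$. As $\alpha'>2\lambda$, this gives $z''\ge0$. It also shows that $z''=0$ is possible only if $fq\le3$, and that $q''=G-2+2e'$ otherwise. We have obtained

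$$Y',Y''\ge fY-O(\eta),\qquad fq-4\le q''\le fq-\tfrac12\quad\text{if }z''\ge1. \tag{31}$$

If $z''\ge1$, then $q''\le3\eta fY-\frac12\le3\eta Y''$, so (30) holds again. Since $q$ decreases by at least $\frac12$ in each such double step, eventually $z=0$.

*The return to rest.* Let $z=0$ and $1<Y\le P$. Then $\nu a=1+1/(4p^2)+O(P^{-2})$. Hence $a\alpha'=O(\eta/P)$, so that $z$ remains 0, and
$$Y'=Y-p-\frac1{4p}+O(1/P).$$
Thus $-\frac12<Y'<1+O(1/P)$. If $Y'>1$, a second step gives $Y''=-\frac14+O(1/P)$. So the iterate is at rest after at most two steps.

*Counting.* Put $q_*:=5+\nu P^2\le6\eta^2P$, and note that $1/f\le1+\nu P^2/q^2$. For $q\ge q_*$ this gives $fq\ge q-1\ge4$, so $z''\ge1$ and $q-5\le q''\le q-\frac12$.

By (29), between two rests the number of double steps starting with $q\ge q_*$ lies between $\eta P/20$ and $\eta P$. Over these double steps
$$\sum\log(1/f)\le\nu P^2\sum_{j\ge0}(q_*+j/2)^{-2}\le3 .$$
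By (29) and (31), $Y\ge P/150$ throughout them. The true residual has two components equal to $\alpha-\nu y$, and $\|A\|\|x_i\|\le5/\varepsilon$. All these iterates therefore have $\beta_i\ge\varepsilon P/1000>T\varepsilon C_1$.

The remaining iterates, up to and including the next rest, number $O(q_*)$. Hence $\overline\Phi(T)\le Cq_*/P$, which is (a).

*Proof of (b).* After each long step we insert $\eta^3/\nu$ double steps of the following kind. All operations are exact, except that the error in $\mathrm{fl}(Ax)$ annihilates the first two residual components. This is allowed by (9), because these components equal $-\lambda v$ and $\varepsilon C_1\|A\|\|x\|\ge3$.

The pair $(\nu y-\alpha,\ \Lambda z-\alpha')$ then follows the exact GM for $\operatorname{diag}(\nu,\Lambda)$. Successive residuals in a plane are orthogonal, so each double step multiplies the pair by the same factor $(1-\nu a)(1-\nu a')$. By (29), $a$ and $a'$ are $O(\eta^{-2})$. The total factor is therefore $1-O(\eta)$, and all inserted iterates have $\beta_i>T\varepsilon C_1$.

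We round the last inserted iterate to machine numbers, as (9) permits. It again satisfies (29), and we continue with machine arithmetic. Now $\overline\Phi(T)\le Cq_*\nu=C(5\lambda P^2+\lambda^2P^6)$, which is (b). ■

### 3.5. The minimal residual step

THEOREM 7. *Replace the step length in (1) by $(r_i,Ar_i)/(Ar_i,Ar_i)$. Under (9) and (10), from any initial point,*
$$\limsup\beta_i\le19\,\varepsilon C_1\big(\min\{n,\,1+\log_2\varkappa\}\big)^{1/2}.$$

*Proof.* Let $a_i$ now denote the new step length. It lies in $[1,a(r_i)]$ and is computed with relative error $\theta_i=o$. Hence (16) and the proof of (13) remain valid. In particular, eventually $\|\delta_i\|,\|\xi_i\|\le\sigma=\frac1{10}+o$.

For $0<\lambda\le1$ let $\Pi$ be the spectral projection of $A$ belonging to $(0,\lambda]$. Put
$$M_i(\lambda):=\|\Pi\hat r_i\|^2,\qquad R^2:=a_i(r_i,\Pi Ar_i),\qquad \gamma:=\min\{1,a_i\lambda\}\ge\lambda.$$
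The number $1/a_i$ is a weighted mean of the eigenvalues, and omitting those above $\lambda$ cannot increase this mean. Thus $a_i\|\Pi Ar_i\|^2\le(r_i,\Pi Ar_i)$. Together with $\|\Pi A\|\le\lambda$ this gives $a_i\|\Pi Ar_i\|\le\sqrt\gamma R$.

We have $\hat r_{i+1}=\hat r_i-(1+\theta_i)a_iAr_i-A\xi_i$. Expanding as in (16), we obtain
$$M_{i+1}(\lambda)-M_i(\lambda)\le-(1+o)R^2+(6+o)\sigma\sqrt\gamma R+3\sigma^2\gamma\le-\tfrac14(2R^2-\gamma).$$

If $M_i(\lambda)-M_i(\lambda/2)\ge3$, the part of $r_i$ belonging to $(\lambda/2,\lambda]$ has norm at least $\sqrt2$. Then $R^2\ge a_i\lambda$, and $M_i(\lambda)$ decreases by at least $\lambda/4$. Otherwise $M_{i+1}(\lambda)\le M_i(\lambda/2)+13/4$. The second case must occur infinitely often, so
$$\limsup M_i(\lambda)\le\limsup M_i(\lambda/2)+13/4 .$$
The term $13/4$ can be dropped if $(\lambda/2,\lambda]$ contains no eigenvalue.

Apply this for $\lambda=1,\frac12,\frac14,\dots$. At most $\min\{n,1+\log_2\varkappa\}$ of these intervals contain an eigenvalue, and (13) completes the proof. ■

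## 4. Final remarks

1. The examples do not conflict with [2]. They show that the residual test proposed there as a stopping criterion is essential. No prescribed number of GM steps, however large, guarantees a backward error of order $\varepsilon$.

2. The examples are specially constructed, and we make no claim about typical systems. The exponents $1/2$ and $1/3$ are attained by actual rounding (Theorems 5 and 6(a)). The full order (2) is attained in the model (9). We do not know whether actual rounding attains it for all $T$.

3. We have not optimized the constant $c_1$, and the value obtained is very small. By Theorem 5, the guaranteed frequency at levels between $C\varkappa^{1/3}$ and $c\varkappa^{1/2}$ is at most $1/2$. Its exact value remains open.
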